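# A Polynomial-Time Algorithm for the Gromov–Wasserstein Distance on the Line

Claude

*Autonomous unpublished manuscript*

## Abstract

Comparing data sets that live in different spaces is a basic task in shape analysis, language processing, and genomics. The quadratic Gromov–Wasserstein distance is a standard tool for this task, and its one-dimensional case is the building block of sliced variants. That case was once believed to reduce to sorting. The claim was refuted, which left its complexity open. In this paper, we show that the one-dimensional problem can be solved exactly in strongly polynomial time, for arbitrary weights. As in mean-variance policy search, the only nonlinear term is a squared expectation, and its Legendre–Fenchel dual turns the problem into a one-parameter family of linear transport problems. We prove that the optimal coupling moves monotonically with the dual variable and changes only polynomially many times. We also prove that the problem is NP-complete in the plane.

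## 1 Introduction

The Gromov–Wasserstein (GW) distance compares two distributions through their internal distances. It is used in object matching [Mémoli, 2011], the alignment of word embeddings [Alvarez-Melis and Jaakkola, 2018], and single-cell biology [Demetci et al., 2022]. Computing it is a nonconvex quadratic program, so tractable special cases have received much attention. Vayer et al. [2019] introduced the sliced GW distance, based on the claim that two uniform point sets on the line are optimally matched in increasing or decreasing order. Beinert et al. [2023] disproved this claim, Dumont et al. [2025] studied the structure of the optimal couplings, and Zhang et al. [2024] revisited the counterexample through duality. For low-dimensional data, Ryner et al. [2023] gave a globally convergent cutting-plane method, and Rioux et al. [2024] analyzed algorithms for an entropic regularization. We are not aware of an exact polynomial-time algorithm on the line, or of a hardness proof in any fixed dimension.

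Our approach comes from risk-sensitive reinforcement learning. Liu et al. [2018] optimize a combination of a second moment and a squared mean by replacing the square with its Legendre–Fenchel dual, at the price of one scalar variable. The GW objective on the line has the same form, with a coupling in place of the policy and the product $XY$ in place of the return. We show that the scalar variable can then be searched exhaustively. Our contributions are as follows. **1)** We give an exact, strongly polynomial algorithm for the quadratic GW problem on the line. For two uniform sets of $n$ points, it solves $O(n^2)$ assignment problems. **2)** We prove that the optimal coupling is monotone in the dual variable. The dual value function has at most $\binom n2+1$ linear pieces for uniform weights, which is tight, and $O(n^3m^3)$ pieces for arbitrary weights on $n$ and $m$ points. **3)** We prove that the problem with rational weights is NP-complete in every fixed dimension $d\ge2$.

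Section 2 reviews the GW distance and parametric linear programming. Section 3 derives the reformulation and the algorithm, and Section 4 bounds its running time. Section 5 treats the plane. Complete proofs are in the appendix.

## 2 Backgrounds

This section defines the problem and recalls the facts about transport polytopes that we use.

### 2.1 Gromov–Wasserstein Distance

Let $\alpha=\sum_{i=1}^n a_i\delta_{x_i}$ and $\beta=\sum_{j=1}^m b_j\delta_{y_j}$ be probability measures on $\mathbb R^d$, with positive weights and $n,m\ge2$. In computational statements, all data are rational and written in binary. A *coupling* is a nonnegative matrix $\pi$ with marginals $a$ and $b$, and $\Pi$ denotes the polytope of couplings. The squared quadratic GW distance is

$$
\mathrm{GW}^2(\alpha,\beta)=\min_{\pi\in\Pi}\mathcal E(\pi),\qquad
\mathcal E(\pi)=\mathbb E\Big[\big(\|X-X'\|^2-\|Y-Y'\|^2\big)^2\Big],
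\tag{1}
$$

where $(X,Y)$ and $(X',Y')$ are independent with law $\pi$. The instance is *uniform* if $n=m$ and all weights equal $1/n$.

The available approaches to (1) have three limitations. **1)** Sorting and local search can return suboptimal couplings. **2)** Entropic regularization changes the objective. **3)** Grid and cutting-plane methods converge globally, but their known guarantees are not polynomial in the number of digits of accuracy.

### 2.2 Parametric Linear Programming

When the objective of a linear program depends affinely on a scalar, the maximum is a convex piecewise-linear function of that scalar. Its pieces can be listed with a constant number of linear programs each [Eisner and Severance, 1976]. The difficulty is their number, which can be exponential for network flows [Zadeh, 1973] and superpolynomial for planar shortest paths [Gajjar and Radhakrishnan, 2019]. In fact, a single squared linear term already makes optimization over a general polytope NP-hard [Pardalos and Vavasis, 1991]. A polynomial bound must therefore use the particular costs of the problem.

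We call $i$ a *column*, $j$ a *row*, and $(i,j)$ a *cell*. A set of cells is also a bipartite graph on the columns and rows. A *cycle vector* assigns alternating signs $\pm1$ to the cells of a simple cycle. We use three standard facts.

- The difference of two couplings is a positive combination of cycle vectors, each agreeing with it in sign wherever the cycle vector is nonzero.
- The smallest face of $\Pi$ containing $\pi$ has dimension equal to the number of independent cycles in the support of $\pi$.
- A linear function can be maximized over $\Pi$, at a vertex, in strongly polynomial time [Orlin, 1993].

## 3 Algorithm Design

We first isolate the nonlinear part of the objective. We then dualize it and present the algorithm.

### 3.1 Problem Formulation

Translations do not affect (1), so we center both measures. Expanding the square and using independence gives

$$
\mathcal E(\pi)=C-4F(\pi),\qquad
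F(\pi)=\mathbb E_\pi\big[\|X\|^2\|Y\|^2\big]+2\big\|\mathbb E_\pi[XY^\top]\big\|_F^2,
\tag{2}
$$

where $C=\mathbb E\|X-X'\|^4+\mathbb E\|Y-Y'\|^4-4\,\mathbb E\|X\|^2\,\mathbb E\|Y\|^2$ does not depend on $\pi$. The task is to maximize the convex function $F$.

Until Section 5, let $d=1$, with $x_1<\dots<x_n$ and $y_1<\dots<y_m$. We draw the cell $(i,j)$ at the point $(x_i,y_j)$. The objective becomes

$$
F(\pi)=M(\pi)+2J(\pi)^2,\qquad J(\pi)=\mathbb E_\pi[XY],\quad M(\pi)=\mathbb E_\pi[(XY)^2].
$$

Both $J$ and $M$ are linear, and we extend them linearly to all matrices.

### 3.2 Block Coordinate Reformulation

We remove the square as Liu et al. [2018] do for the mean-variance objective.

**Lemma 1.** *For every real $z$, we have $2z^2=\max_{t\in\mathbb R}(tz-t^2/8)$.*

The maximum is attained at $t=4z$. Taking $z=J(\pi)$ gives a joint maximization over the blocks $\pi$ and $t$:

$$
\max_{\pi\in\Pi}F(\pi)=\max_{t\in\mathbb R}\Big(V(t)-\frac{t^2}{8}\Big),
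\qquad V(t)=\max_{\pi\in\Pi}\big(M(\pi)+tJ(\pi)\big).
\tag{3}
$$

For fixed $t$, the inner problem is linear transport with gain

$$c_t(x,y)=x^2y^2+txy.$$

We call its solutions *$t$-optimal*, and we write $K$ for the number of linear pieces of $V$.

The formula (3) is known in the GW literature. It is the scalar case of the variational form of Zhang et al. [2024]. Dumont et al. [2025] scan the same family $c_t$ numerically, and they relate the monotonicity of optimal couplings to the sign of its mixed derivative. What we add is an analysis of how the solution depends on $t$.

### 3.3 Dual Path Search

Alternating between the two blocks can stop at a local maximum. Algorithm 1 instead finds a best response to every $t$, using the Eisner–Severance scheme.

> **Algorithm 1: Dual Path Search**
>
> 1. **Input:** centered measures $\alpha$ and $\beta$ on the line.
> 2. Start a list with the decreasing coupling followed by the increasing coupling.
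> 3. **While** some consecutive pair $(\pi,\pi')$ in the list is unmarked:
>    - Set $t=\dfrac{M(\pi)-M(\pi')}{J(\pi')-J(\pi)}$ and compute a $t$-optimal vertex $\sigma$.
>    - If $M(\sigma)+tJ(\sigma)>M(\pi)+tJ(\pi)$, insert $\sigma$ between $\pi$ and $\pi'$. Otherwise, mark the pair.
> 4. **Output:** a coupling in the list with the largest value of $F$.

**Theorem 1 (Global Optimality).** *Algorithm 1 returns a global minimizer of (1) after solving fewer than $4K$ linear transport problems.*

The proof is in Appendix A. It remains to bound $K$.

## 4 Complexity Analysis

Section 4.1 studies the family $c_t$ for arbitrary points and weights, without assuming that they are centered. Section 4.2 applies the results to Algorithm 1. The proofs are in Appendices B and C.

### 4.1 Analysis of the Dual Path

A set $S$ of cells is *tight* for $t$ if there are numbers $\varphi_i,\psi_j$ such that $\varphi_i+\psi_j\ge c_t(x_i,y_j)$ for all cells, with equality on $S$. By linear programming duality, the union of the supports of all $t$-optimal couplings is tight, and every coupling supported on a tight set is $t$-optimal. Subsets of tight sets are tight. Our analysis rests on the following property.

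**Lemma 2 (Corner Property).** *Every nonempty tight set contains a corner of its axis-parallel bounding box.*

For permutations, having this property on all subsets defines the X-class [Elizalde, 2011]. We apply it to cycles, where it forces each exchange between optimal couplings to act in a single direction. Let

$$H_\pi(i,j)=\sum_{i'\le i,\ j'\le j}\pi_{i'j'}$$

be the joint distribution function of $\pi$.

**Theorem 2 (Monotonicity).** *If $s<t$, $\pi$ is $s$-optimal, and $\pi'$ is $t$-optimal, then $H_\pi\le H_{\pi'}$ entrywise. In the interior of each piece of $V$, the optimal coupling is unique and constant.*

**Corollary 1.** *For uniform instances, $K\le\binom n2+1$. For every $n$, there are points for which equality holds.*

With general weights, monotonicity is not enough, because a step may move an exponentially small mass. We count the possible exchanges instead.

**Theorem 3.** *For arbitrary weights, $K\le20\,(nm)^3$.*

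*Proof Sketch.* The argument has three steps.

**(I).** For generic data, every breakpoint of $V$ has an optimal coupling whose support is connected and contains exactly one cycle. This cycle determines the breakpoint.

**(II).** Up to reflections, the cycle is an increasing staircase closed by one cell. The rest of the support disturbs the staircase in at most one place.

**(III).** The undisturbed parts are determined by their endpoints and by the position of one number among the $nm$ differences of cumulative weights. Hence only $O((nm)^3)$ cycles can occur. ∎

### 4.2 Analysis of Algorithm 1

We can now state the main result.

**Theorem 4.** *On the line, $\mathrm{GW}^2(\alpha,\beta)$ and an optimal coupling can be computed exactly in strongly polynomial time. Algorithm 1 solves $O(n^3m^3)$ linear transport problems. On uniform instances, it solves $O(n^2)$ assignment problems and uses $O(n^5)$ arithmetic operations.*

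*Proof.* Combine Theorem 1 with Theorem 3 or Corollary 1. An assignment problem takes $O(n^3)$ operations. Each entry of a vertex of $\Pi$ is a signed sum of input weights, so every stored coupling and every queried $t$ has polynomial bit length. ∎

## 5 Hardness in the Plane

In dimension $d$, the dual variable is a $d\times d$ matrix, so its size is still constant when $d$ is fixed. Nevertheless, Theorem 4 does not extend unless P = NP.

**Theorem 5.** *For every fixed $d\ge2$, it is NP-complete to decide whether $\mathrm{GW}^2(\alpha,\beta)$ is at most a given rational number, for measures on $\mathbb R^d$ with rational points and weights.*

*Proof Sketch.* We reduce from Max-Cut.

**(I).** We build a network in which the binary digits of the flow value encode a cut. The squared flow value minus the cost records the size of that cut.

**(II).** We represent the nodes and arcs by points of the plane, so that circulations are exactly the optimal couplings of a linear transport problem.

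**(III).** We shrink these points and surround them with four rigid anchors. Successive orders in the expansion of (2) fix the anchors, enforce a circulation, and reproduce the objective of step (I). ∎

The full proof is in Appendix D. The reduction uses numbers with polynomially many bits. It does not establish strong NP-hardness, or hardness for uniform weights.

## 6 Conclusion

This paper determines the complexity of the weighted quadratic GW problem in each fixed dimension: it is strongly polynomial on the line and NP-complete from the plane onward. The algorithm dualizes one squared expectation and enumerates all responses to the dual variable. In particular, each slice of a sliced GW distance can be evaluated exactly in polynomial time.

Several questions remain. First, the bound of Theorem 3 is probably not tight, and reusing work between consecutive transport problems should lower the running time. Second, the complexity of uniform instances in the plane is open. Finally, neither of our results covers a measure on the line compared with a measure in the plane.

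# Appendix

## A Proof of Theorem 1

Consider the upper boundary of the polygon $\{(J(\pi),M(\pi)):\pi\in\Pi\}$. It is a concave chain whose $K$ vertices correspond to the pieces of $V$. The decreasing and increasing couplings are the unique minimizer and maximizer of $J$, so their images are the two ends of the chain.

Each iteration maximizes in the direction normal to the chord between two consecutive listed points. If the pair is marked, the chord lies on the chain. Otherwise, the new point lies on the chain strictly between them.

A point in the relative interior of an edge of the chain is inserted only when that entire edge lies strictly above the chord. This cannot happen once a point of the edge is listed. Hence the list has at most $2K-1$ members, and there are at most $2K-3$ insertions and $2K-2$ markings. At termination, every vertex of the chain is listed.

Let $t^*$ attain the maximum in (3). Some listed coupling $\pi$ is $t^*$-optimal, and Lemma 1 gives $F(\pi)\ge V(t^*)-(t^*)^2/8=\max F$. ∎

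## B Monotonicity of the Dual Path

### B.1 Proof of Lemma 2

Let $w(x,y)=4xy+t$. For two points $p=(x,y)$ and $p'=(x',y')$ of a tight set,

$$
0\le c_t(x,y)+c_t(x',y')-c_t(x,y')-c_t(x',y)=(x'-x)(y'-y)\,w\Big(\frac{p+p'}2\Big).
\tag{4}
$$

Thus $w\ge0$ at the midpoint of a strictly increasing pair, and $w\le0$ at the midpoint of a strictly decreasing pair.

Replacing $(y,t)$ by $(-y,-t)$ if necessary, assume $t\ge0$. Then $\{w\le0\}$ is the union of the two convex sets

$$W_1=\{x\le0\le y,\ w\le0\},\qquad W_2=-W_1.$$

Suppose that the tight set contains no corner of its bounding box. Then the box is nondegenerate, and the set has points $p_L,p_R,p_B,p_T$ in the relative interiors of the left, right, bottom, and top sides. The pairs $(p_L,p_T)$ and $(p_B,p_R)$ are strictly increasing. The pairs $(p_L,p_B)$ and $(p_T,p_R)$ are strictly decreasing.

By (4), the midpoints $u=(p_L+p_B)/2$ and $v=(p_T+p_R)/2$ lie in $W_1\cup W_2$. Both coordinates of $v-u$ are positive, so $u\in W_1$ implies $v\in W_1$, and $u\in W_2$ implies $v\in W_2$.

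Suppose $u,v\in W_1$. The point $p_L$ is strictly left of and above $u$, and $p_T$ is strictly left of and above $v$. Hence $(p_L+p_T)/2$ is strictly left of and above $(u+v)/2\in W_1$. This gives $w((p_L+p_T)/2)<0$, contradicting (4).

If $u,v\in W_2$, then $(p_B+p_R)/2$ is strictly right of and below $(u+v)/2\in W_2$, which gives the same contradiction. ∎

### B.2 Proof of Theorem 2

**Lemma 3.** *Let $\zeta$ be a cycle vector with tight support. Then either $H_\zeta\ge0$ and $J(\zeta)>0$, or $H_\zeta\le0$ and $J(\zeta)<0$.*

*Proof.* Join consecutive cells of the cycle by segments. This gives a closed polygon whose horizontal sides lie in distinct rows and whose vertical sides lie in distinct columns. If two nonconsecutive sides met, they would cross at a point interior to both. Their four endpoints would then violate Lemma 2. So the polygon is simple.

Orient the polygon so that each vertical side runs from its positive end to its negative end. For $i<n$ and $j<m$, the number $H_\zeta(i,j)$ is the signed count of crossings with a leftward ray from a point of $(x_i,x_{i+1})\times(y_j,y_{j+1})$. Up to a fixed sign, this is the winding number. Since the polygon is simple, these values all lie in $\{0,1\}$ or all lie in $\{0,-1\}$. They are not all zero, because $\zeta\ne0$.

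The marginals of $\zeta$ vanish, so summation by parts gives

$$J(\zeta)=\sum_{i<n,\ j<m}(x_{i+1}-x_i)(y_{j+1}-y_j)H_\zeta(i,j).$$

The claim follows. ∎

*Proof of Theorem 2.* Fix $t$. Let $\pi^+$ maximize $J$ among the $t$-optimal couplings, and let $\pi$ be any $t$-optimal coupling. Write $\pi^+-\pi=\sum_r\lambda_r\zeta_r$, with $\lambda_r>0$ and sign-compatible cycle vectors $\zeta_r$.

Each matrix $\pi^+-\lambda_r\zeta_r$ lies entrywise between $\pi$ and $\pi^+$. It is therefore a coupling with tight support, and so it is $t$-optimal. The choice of $\pi^+$ gives $J(\zeta_r)\ge0$, and Lemma 3 gives $H_{\zeta_r}\ge0$. Applying the same argument to a minimizer $\pi^-$ of $J$, we obtain

$$H_{\pi^-}\le H_\pi\le H_{\pi^+}.\tag{5}$$

In the interior of a piece of $V$, the optimal couplings are those whose values of $J$ and $M$ equal the slope and intercept of the piece. Each of them can serve as $\pi^+$ in (5), so there is only one. At a breakpoint, the couplings of the left and right pieces serve as $\pi^-$ and $\pi^+$. Chaining (5) over the breakpoints in $[s,t]$ proves the theorem. ∎

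### B.3 Proof of Corollary 1

The coupling of each piece is unique, so it is a vertex of $\Pi$, that is, a scaled permutation matrix. For permutations, $H_\pi\le H_{\pi'}$ holds exactly when $\pi'\le\pi$ in the Bruhat order [Björner and Brenti, 2005, Theorem 2.1.5]. A strictly smaller permutation in that order has strictly fewer inversions. By Theorem 2, $K\le\binom n2+1$.

For equality, choose the $x_i$ with distinct pairwise sums, and let $y_j=1+\varepsilon j$. Then

$$c_t(x_i,y_j)=x_i^2+tx_i+\varepsilon j\,(2x_i^2+tx_i)+O(\varepsilon^2).$$

As $t$ varies, the numbers $2x_i^2+tx_i$ pass through $\binom n2+1$ strict orderings. Fix one value of $t$ for each ordering. For small $\varepsilon$, the unique optimal assignment at each of these values is the one that sorts these numbers. Distinct unique optimizers belong to distinct pieces. ∎

## C Proof of Theorem 3

### C.1 Reduction to Cycles

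For each $t$, the value $V(t)$ is continuous in the points and weights. When convex functions converge pointwise, their subgradients converge wherever the limit is differentiable. Hence a sufficiently small perturbation cannot decrease $K$, and we may assume the following.

- **(G1)** The numbers $|x_i|$ are distinct, and so are the numbers $|y_j|$.
- **(G2)** A set of columns and a set of rows have equal mass only if both are empty or both are full.

Let $t$ be a breakpoint. The face of $t$-optimal couplings contains an edge of $\Pi$. Let $\pi$ be the midpoint of that edge, and let $S$ be its support. By (G2), $S$ is connected. It contains exactly one cycle $Z$, with cycle vector $\zeta$.

Tightness gives $M(\zeta)+tJ(\zeta)=0$, and $J(\zeta)\ne0$ by Lemma 3. Thus $Z$ determines $t$, and it suffices to count the cycles that arise in this way. At most $(nm)^2/4$ cycles have two columns. From now on, $Z$ has $k\ge3$ columns.

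### C.2 The Shape of the Cycle

The gain $c_t$ is a bilinear pairing of points on two parabolas. The next lemma is in the spirit of the work of Gangbo and McCann [2000] on transport between convex boundaries.

**Lemma 4.** *Let $S_1,S_2$ be vertex-disjoint connected subgraphs of $S$. No two columns of $S_1$ alternate in order with two columns of $S_2$. The same holds for rows.*

*Proof.* Place the columns in order on a circle. A path between columns gives a chain of chords, one for each row on the path. If the claim fails, the two chains meet. They share no column, so a chord of some row $j$ crosses a chord of another row $j'$, and the four endpoints alternate.

The function $g(x)=c_t(x,y_j)-\psi_j-c_t(x,y_{j'})+\psi_{j'}$ is nonnegative at the neighbors of $j$ and nonpositive at the neighbors of $j'$. By (G1), it is a strictly convex or strictly concave quadratic. Such a function cannot weakly alternate in sign at four points. The argument for rows is symmetric. ∎

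**Lemma 5.** *After reflecting one or both axes if necessary, $Z$ visits its vertices in the order $i_1,j_1,i_2,j_2,\dots,i_k,j_k$, where $i_1<\dots<i_k$ and $j_1<\dots<j_k$.*

*Proof.* Reflections preserve the setting, up to the sign of $t$. Apply Lemma 4 to a column–row–column subpath of $Z$ and to the rest of $Z$. It shows that consecutive columns on $Z$ are neighbors in the cyclic order of the columns of $Z$. The same holds for rows. By choosing the direction of traversal and reflecting $y$ if necessary, we make both sequences cyclically increasing.

The traversal contains subpaths $i_k,j,i_1$ and $j_k,i,j_1$. Lemma 2, applied to their cells, gives $j\in\{j_1,j_k\}$ or $i\in\{i_1,i_k\}$. The conditions $j=j_k$ and $i=i_1$ are equivalent, and they give the stated order. The conditions $j=j_1$ and $i=i_k$ are also equivalent, and they give the stated order after reflecting both axes and reversing the traversal. ∎

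### C.3 The Rest of the Support

Take subscripts modulo $k$. The cells of $Z$ are $e_r=(i_r,j_r)$ and $f_r=(i_{r+1},j_r)$. We call $f_k=(i_1,j_k)$ the *apex*, and $e_1,f_1,\dots,f_{k-1},e_k$ the *staircase*.

Let $I_r$ be the set of columns strictly between $i_r$ and $i_{r+1}$ in cyclic order, and let $G_r$ be the set of rows strictly between $j_r$ and $j_{r+1}$. In particular, $I_k$ and $G_k$ consist of the columns and rows outside the range of $Z$. The *pocket* of $e_r$ is $I_r\times G_{r-1}$, and the pocket of $f_r$ is $I_r\times G_r$. A pocket is *empty* if it does not meet $S$.

**Lemma 6.**

1. *Every cell of $S\setminus Z$ lies in a pocket, in some $\{i_r\}\times G_{r-1}$, or in some $I_r\times\{j_r\}$.*
2. *A cell of $S$ in the pocket of $e_r$ is strictly right of and below $e_r$. For $r<k$, a cell in the pocket of $f_r$ is strictly left of and above $f_r$.*
3. *At most one staircase cell has a nonempty pocket.*

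*Proof.* (1) Deleting the cells of $Z$ from $S$ leaves one tree at each vertex of $Z$. Let $T$ be the tree at $i_r$. Lemma 4, applied to $T$ and $Z-i_r$, places the columns of $T$ in $I_{r-1}\cup\{i_r\}\cup I_r$.

Next, add $j_r$ to $T$ and compare with the path $Z-\{i_r,j_r\}$. This places the rows of $T$ in $G_{r-1}\cup G_r$. Adding $j_{r-1}$ instead places them in $G_{r-2}\cup G_{r-1}$. Since $k\ge3$, they lie in $G_{r-1}$.

Symmetrically, the tree at $j_r$ has its columns in $I_r$ and its rows in $G_{r-1}\cup\{j_r\}\cup G_r$.

(2) Only the pockets of $e_1$ and $e_k$ need an argument. If $z\in S$ lies in the pocket of $e_1$ and above row $j_k$, then $\{z,f_k,e_k,f_1\}$ violates Lemma 2. If $z\in S$ lies in the pocket of $e_k$ and left of column $i_1$, then $\{z,e_1,f_k,f_{k-1}\}$ violates Lemma 2.

(3) Write $[g]$ for the part of $S$ in the pocket of $g$. By (2), each of the sequences

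$$e_1,\ [f_1],\ e_2,\ \dots,\ [f_{k-1}],\ e_k
\qquad\text{and}\qquad
[e_1],\ f_1,\ [e_2],\ \dots,\ f_{k-1},\ [e_k]$$

is strictly increasing in both coordinates from any term to any later term. A nonempty pocket gives a strictly decreasing pair. Its upper-left member is in the first sequence, and its lower-right member is at the same position in the second.

Suppose there are two such pairs, an earlier one $(p_L,p_B)$ and a later one $(p_T,p_R)$. Then $p_L$ and $p_R$ are strictly between $p_B$ and $p_T$ in height, and $p_B$ and $p_T$ are strictly between $p_L$ and $p_R$ horizontally. None of the four is a corner of their bounding box, contradicting Lemma 2. ∎

Let $A_i=a_1+\dots+a_i$ and $B_j=b_1+\dots+b_j$, with $A_0=B_0=0$.

**Lemma 7.** *There is a number $\theta$ such that*

$$
\begin{aligned}
A_{i_r}-B_{j_r-1}&>\theta &&\text{if the pocket of } e_r \text{ is empty},\\
A_{i_{r+1}-1}-B_{j_r}&<\theta &&\text{if } r<k \text{ and the pocket of } f_r \text{ is empty}.
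\end{aligned}
\tag{6}
$$

*Proof.* Define two blocks of cells, $O_+=\{i\le i_1,\ j\ge j_k\}$ and $O_-=\{i>i_k,\ j<j_1\}$, and put $\theta=\pi(O_+)-\pi(O_-)$.

Give column $i_r$ the label $2r$, and give the columns in the gaps before, between, and after these the labels $1,3,\dots,2k+1$. Give row $j_r$ the label $2r+1$, and give the rows in the corresponding gaps the labels $2,4,\dots,2k+2$. By parts (1) and (2) of Lemma 6, the two labels of any cell of $S$ outside $O_+\cup O_-$ differ by at most one.

For $2\le\ell\le2k$, subtract the mass of the rows with label at most $\ell$ from the mass of the columns with label at most $\ell$. The two blocks contribute $\theta$. The only other contributions come from cells labeled $(\ell,\ell+1)$, with a plus sign, and $(\ell+1,\ell)$, with a minus sign. Taking $\ell=2r$ and $\ell=2r+1$ gives

$$A_{i_r}-B_{j_r-1}=\theta+\pi(e_r)-\pi([e_r]),\qquad
A_{i_{r+1}-1}-B_{j_r}=\theta-\pi(f_r)+\pi([f_r]).$$

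Since $\pi$ is positive on $Z$, (6) follows. ∎

### C.4 Counting the Cycles

For a column $i$ and a row $j$, define

$$\operatorname{next}(i)=\min\{j':A_i-B_{j'}<\theta\},\qquad
\operatorname{next}(j)=\min\{i':A_{i'}-B_j>\theta\},$$

with $\min\emptyset=\infty$. These maps depend only on the position of $\theta$ among the $nm$ numbers $A_i-B_j$. There are at most $2nm+1$ such positions.

Let $v,v'$ be consecutive vertices of the staircase. If the cell joining them has an empty pocket, (6) gives $\operatorname{next}(v)\ge v'$. If the following cell belongs to the staircase and has an empty pocket, then $\operatorname{next}(v)\le v'$. Indeed, for $v=i_r$ and $v=j_r$ respectively,

$$A_{i_r}-B_{j_r}\le A_{i_{r+1}-1}-B_{j_r}<\theta,\qquad
A_{i_{r+1}}-B_{j_r}\ge A_{i_{r+1}}-B_{j_{r+1}-1}>\theta.$$

Consequently, a subpath of the staircase whose pockets are all empty is determined by its first vertex, its last vertex $v^*$, and the position of $\theta$. To recover it, iterate $\operatorname{next}$ from the first vertex. Stop at the first value of the same kind as $v^*$ (row or column) that is at least $v^*$, and replace that value by $v^*$.

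By Lemma 6(3), deleting the apex and one suitable staircase cell leaves two such subpaths, possibly single vertices. Their endpoints are specified by the apex, with at most $nm$ choices, and by the deleted cell with its direction, with at most $2nm$ choices. Including the four reflections and the cycles with two columns,

$$K\le1+\frac{(nm)^2}{4}+8(nm)^2(2nm+1)\le20\,(nm)^3.\qquad∎$$

## D Proof of Theorem 5

Since $F$ is convex, some vertex of $\Pi$ is optimal, which gives membership in NP. For hardness it suffices to take $d=2$. We reduce from unweighted Max-Cut, which is NP-complete [Garey et al., 1976]. Let the graph have vertices $0,\dots,r-1$, let it have $q\ge1$ edges, and let $\mathrm{mc}$ be the size of its maximum cut.

### D.1 A Flow Problem with One Squared Term

We use the doubling idea of Zadeh [1973] in the recursive form of Disser and Skutella [2015], who also pair two oppositely perturbed copies. All capacities are integers, so minimum-cost flows of integer value can be taken integral.

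Let $\omega_l(g)$ be the distance from $g$ to $2^{l+1}\mathbb Z$. If $k_l$ is binary digit $l$ of an integer $k\ge0$, then $\omega_l(k+1)-\omega_l(k)=(-1)^{k_l}$.

**Lemma 8.** *If $\sum_{l<r}|\tau_l|\le1$, there is a network with $O(r)$ arcs and capacity $2^r$ in which the minimum cost of an integer flow value $g\in[0,2^r]$ is $g^2+\sum_{l<r}\tau_l\omega_l(g)$.*

*Proof.* Start with one arc of capacity $1$ and cost $1$. Suppose the network of capacity $\kappa=2^l$ has been built. Put it in series with an arc of capacity $\kappa$ and cost $\tau_l$, and call the resulting terminals $u$ and $v$. Add a new source $s$ and sink $s'$, arcs $su$ and $vs'$ of cost $0$, and arcs $sv$ and $us'$ of cost $2\kappa$. These four arcs have capacity $\kappa$. We call this operation a *bridge*.

Suppose a flow of value $g$ sends $h$ units from $u$ to $v$. The two free arcs carry $g+h$ units in total, and the two costly arcs carry $g-h$. Hence $h\le\min(g,2\kappa-g)$, and equality is feasible. By induction, the least cost for given $h$ is

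$$h^2+\sum_{i\le l}\tau_i\omega_i(h)+2\kappa(g-h).$$

This is nonincreasing over the integers $h\in[0,\kappa]$, so $h=\min(g,2\kappa-g)$ is optimal. For this value, $h^2+2\kappa(g-h)=g^2$ and $\omega_i(h)=\omega_i(g)$ for all $i\le l$. ∎

For each edge $\{l,l'\}$ of the graph, put $\Omega=(\omega_l-\omega_{l'})/2$. Place in parallel the two networks with costs $g^2+\Omega(g)$ and $g^2-\Omega(g)$. A split $g=g_1+g_2$ costs

$$\frac{g^2}2+\frac{(g_1-g_2)^2}2+\Omega(g_1)-\Omega(g_2).$$

Since $\Omega$ is $1$-Lipschitz, some best split has $|g_1-g_2|\le1$. The minimum cost is $g^2/2$ for even $g$. For $g=2k+1$, it is $g^2/2+1/2-\mathbf 1\{k_l\ne k_{l'}\}$.

Put these $q$ networks in series and multiply all costs by $2/q$. Add a return arc $e_0$ from the sink to the source, with capacity $2^{r+1}$ and cost $0$. For a circulation $f$, define

$$\Psi(f)=f_{e_0}^2-\operatorname{cost}(f).$$

This function is convex, so an integral circulation maximizes it. Since $\mathrm{mc}\ge q/2$, we obtain

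$$\max_f\Psi(f)=\frac{2\,\mathrm{mc}}q-1.\tag{7}$$

### D.2 Placing the Network in the Plane

**Lemma 9.** *In polynomial time, one can find distinct points $Q_v\in\mathbb Q^2$ and numbers $\psi_v$ for the nodes, and points $P_e\in\mathbb Q^2$ for the arcs, such that $v\mapsto\langle P_e,Q_v\rangle-\psi_v$ is maximized exactly at the two ends of $e$. The source and sink are at $(0,0)$ and $(1,0)$, and all other nodes have positive second coordinate.*

*Proof.* Start with the triangle with vertices $(0,0)$, $(1,0)$, and an auxiliary point $(0,1)$. An *insertion* splits a triangle into three at its centroid. It never removes an edge.

We recursively embed a network whose terminals form an edge $vw$ of the current triangulation. A single arc needs nothing, and parallel parts are embedded one after the other. For a series composition, insert the middle node in a triangle containing $vw$. For a bridge, insert $u$ in such a triangle and then insert $u'$ in $vwu$. The four nodes are now pairwise adjacent, and we recurse on $uu'$. In the end, every arc is an edge of the triangulation, and all coordinates have polynomial bit length.

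There is a convex piecewise-affine function whose maximal affine regions are exactly the triangles. This holds initially, and it is preserved by lowering the value at each new centroid by a sufficiently small amount. Let $\psi_v$ be its value at $Q_v$. For an interior edge, take $P_e$ to be the average of the two adjacent gradients. For a boundary edge, take the adjacent gradient plus an outward normal.

This proves existence. With the $Q_v$ fixed, the requirements are homogeneous linear equations and strict inequalities in $(P,\psi)$, so linear programming finds a solution in polynomial time. ∎

Let $u_e$ be the capacity of arc $e$, let $U=\sum_eu_e$, and put $D_e=Q_{\mathrm{head}(e)}-Q_{\mathrm{tail}(e)}$. Define

$$\Delta(f)=\sum_ef_eP_eD_e^\top.$$

Compute an integer $\Gamma\ge U$ of polynomial bit length that bounds $\|\Delta(f)\|_F$ on all circulations. Now replace $P_{e_0}$ by $P_{e_0}+(0,-\Lambda)$, where $\Lambda=9q\Gamma^2$. The conclusion of Lemma 9 is preserved. Since $\|D_{e_0}\|=1$, the new $\Delta$ satisfies

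$$\Big|\Lambda^{-2}\|\Delta(f)\|_F^2-f_{e_0}^2\Big|\le\frac{3\Gamma^2}{\Lambda}=\frac1{3q}.\tag{8}$$

Give arc $e$ the mass $u_e/U$, and give each node the total mass of its outgoing arcs. Consider couplings $\gamma$ of these two distributions. Those that send every arc only to its own ends correspond bijectively to circulations, through $f_e=U\gamma(e,\mathrm{head}(e))$. By Lemma 9, they are exactly the maximizers of $\mathbb E_\gamma\langle P,Q\rangle$. For these couplings,

$$\mathbb E_\gamma[PQ^\top]=\text{const}+\Delta(f)/U.$$

Finally, translate $P$ and $Q$ to have mean zero. This changes neither the set of maximizers nor $\Delta(f)$, because $\sum_ef_eD_e=0$ for every circulation.

### D.3 The Gromov–Wasserstein Instance

Both measures contain the four anchors $(2,0)$, $(-1,0)$, $(0,\tfrac12)$, $(0,-1)$, with masses $\tfrac1{18},\tfrac2{18},\tfrac8{18},\tfrac4{18}$. The anchors contribute $0$ to the mean and $I/3$ to the second-moment matrix. The remaining mass $\tfrac3{18}$ is distributed in the proportions above, on the points

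$$\rho P_e+\rho^3P'_e\quad\text{for }\alpha,\qquad\qquad \rho Q_v\quad\text{for }\beta.$$

The centered vectors $P'_e$ and the number $\rho>0$ are chosen below. We treat atoms as labeled, so $\Pi$ does not depend on $\rho$. Coinciding locations do not affect the value of (1).

At $\rho=0$, the two measures coincide and have five locations with distinct masses. A coupling has $\mathcal E=0$ only if it induces a mass-preserving bijection of these locations. Hence the maximizers of $F$ at $\rho=0$ are exactly the couplings that match each anchor to itself. Such a coupling is given by a coupling $\gamma$ of arcs and nodes, and (2) yields

$$
18F=\text{const}+4\rho^2\,\mathbb E_\gamma\langle P,Q\rangle
+\rho^4\Big(\big\|\mathbb E_\gamma[PQ^\top]\big\|_F^2+3\,\mathbb E_\gamma\big[\|P\|^2\|Q\|^2\big]+4\,\mathbb E_\gamma\langle P',Q\rangle\Big)+O(\rho^6).
\tag{9}
$$

The coefficient of $\rho^2$ is maximized exactly by the circulations. On circulations, the coefficient of $\rho^4$ has the form

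$$\text{const}+U^{-2}\|\Delta(f)\|_F^2+\sum_e\Big(\ell_e+\frac4U\langle P'_e,D_e\rangle\Big)f_e,$$

where the $\ell_e$ are computable and do not depend on $P'$. Since $D_e\ne0$, we can choose each $P'_e$ as a rational multiple of $D_e$ so that this coefficient equals

$$\text{const}+U^{-2}\big(\|\Delta(f)\|_F^2-\Lambda^2\operatorname{cost}(f)\big).\tag{10}$$

Centering $P'$ afterwards changes only the constant.

The entries of every vertex of $\Pi$ are multiples of $1/(18U)$. Thus we can compute an integer $L$ of polynomial bit length such that, at every vertex, $F$ is a polynomial in $\rho$ with coefficients in $\frac1L\mathbb Z\cap[-L,L]$. Set $\rho=1/(4L^2)$. Any two such polynomials are then ordered by their lowest differing coefficient. Therefore an optimal vertex fixes the anchors, corresponds to a circulation, and maximizes (10).

Let $\pi^0$ be the vertex of the zero circulation. The terms of degree above four contribute at most $4L\rho^5$ to $\max F-F(\pi^0)$ in absolute value. Combining this with (7)–(10) gives

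$$
\max F=F(\pi^0)+\frac{\rho^4\Lambda^2}{18U^2}\Big(\frac{2\,\mathrm{mc}}q-1+\eta\Big),
\qquad |\eta|\le\frac1{3q}+\frac{72L\rho U^2}{\Lambda^2}<\frac1q.
$$

Hence, for every integer $k$, we have $\mathrm{mc}\ge k$ if and only if

$$\max F\ge F(\pi^0)+\frac{\rho^4\Lambda^2}{18U^2}\Big(\frac{2k-1}q-1\Big).$$

By (2), this is a threshold question for $\mathrm{GW}^2(\alpha,\beta)$, and all of its data are computable in polynomial time. ∎
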